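# The Limits of FFTRL: Tight Sparsity and Model Size Bounds for Online Kernel Classification in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fourier follow-the-regularized-leader (FFTRL) trains on many random Fourier features and predicts with a sparse model. In this paper, we determine how small such a model can be. We study expected hinge regret on streams of length $T$ fixed in advance. The comparator is a Gaussian kernel expansion with coefficient 1-norm at most $B\ge 8$ and total loss at most $L$, where $B^2\le L\le T$. Suppose that every predictor has $S$ data-dependent bits, where $S\ge 300B^2\ln(eT/L)$, and that the dimension is at least a constant times $S\ln S$. We prove that the optimal regret is
$$\Theta\Big(B\sqrt L+BL\sqrt{\ln(eT/L)/S}\Big).$$
The lower bound allows unlimited training memory and an arbitrary decoder. For fixed $B$, the same law holds with $S$ replaced by the number of active frequencies per round, even if the frequencies are learned and the readout is nonlinear. A clipped FFTRL with ternary weights attains both bounds without an $L_1$ penalty. Thus, for fixed $B$, large $L$ and high dimension, regret $O(\sqrt L)$ takes $\Theta(L\ln(eT/L))$ frequencies or bits.

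**Keywords:** Online learning · Random Fourier features · Sparsity · Lower bounds · Hinge loss

## 1 Introduction

An online kernel classifier that retains every support vector grows with its input stream. Two families of methods prevent this growth. Budget methods, such as the Forgetron [5], limit the number of stored examples. Approximation methods, such as Fourier online gradient descent (FOGD) [13], replace the kernel by $D$ random frequencies [17] and learn a linear model.

Su, Zhang and Zhao [19] proposed FFTRL to shrink the model further. It keeps dense training statistics and uses an $L_1$ penalty to set many weights of the predictor to zero. For a comparator of coefficient 1-norm $B$, their regret bound contains an approximation term $\epsilon BT$. In dimension $n$, $\epsilon$ is of order $\sqrt{n/D}$ up to logarithms. The bound assumes equal learning rates on all coordinates, and sparsity is demonstrated by experiments with the hinge loss. This design raises a question: if training is unrestricted, how small can the predictor be for a given hinge regret?

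Several related lower bounds are known. Li and Liao measure memory by the number $b$ of stored examples. They obtain the rate $\max\{\sqrt T,T/\sqrt b\}$ for convex losses [10]. For smooth losses they prove a lower bound of order $L/\sqrt b$, where $L$ is the comparator's loss [12]. They also give a loss-dependent analysis of FOGD for regression [11]. Andoni et al. [1] show that $\Omega(\varepsilon^{-1/2})$ space is needed to output an $\varepsilon$-optimal regularized SVM. Other lower bounds concern the approximation of kernel matrices [3], kernel values [14], or norms [8,9]. None of these answers our question. A classifier need not store examples or estimate the comparator accurately, because the hinge loss is linear on $[-1,1]$ and very noisy predictions can have the right mean.

In this paper, we prove matching bounds for streams fixed in advance. Let $B\ge8$, $B^2\le L\le T$ and $H=\ln(eT/L)$, and let the budgets $D$, $S$ and $s$ below be at least a constant times $B^2H$.

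- A clipped FFTRL with per-coordinate learning rates has expected regret $O(B\sqrt L+BL\sqrt{H/D})$. This holds in every dimension, and also when the predictor is rounded to $4D$ bits.
- For the Gaussian kernel in dimension $\Omega(s\ln s)$, a learner that uses at most $s$ frequencies in each round has regret $\Omega(L\sqrt{H/s})$. The frequencies and the readout may be arbitrary.
- For the Gaussian kernel in dimension $\Omega(S\ln S)$, a learner whose predictors have $S$ data-dependent bits has regret $\Omega(BL\sqrt{H/S})$. With $S=2s\ln(eD/s)$, this also holds for real-valued models that select $s$ out of $D$ frequencies.

Consequently, the factor $T$ in the approximation term can be lowered to $L\sqrt{\ln(eT/L)}$ and no further.

The main tool is an inequality stating that the mean output of a small model is nearly log-convex in the correlation between its input and the hidden target. Its closest predecessor is the correlation inequality that Chakrabarti and Regev [4] proved for Gap-Hamming. Nakamura and Tsuji [16] give a related sharp inequality for even functions, and Sağlam [18] uses near log-convexity in discrete time. We need a multiplicative form that holds for rare events, without symmetry, and in the presence of real-valued measurements. Shifting the correlation by a shared component is a known device, used for example in [7]. Our hard data resemble the parallel Gaussian layers of [6].

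Section 2 gives the algorithm and its regret bound. Section 3 proves the lower bounds, and Sect. 4 concludes.

## 2 Proposed Method

### 2.1 Algorithm Description

A stream $(\mathbf x_1,y_1),\dots,(\mathbf x_T,y_T)$ in $\mathbb R^n\times\{-1,+1\}$ is fixed in advance. In round $t$, a learner chooses $h_t:\mathbb R^n\to\mathbb R$ from its random seed and the earlier examples. It pays $l(h_t(\mathbf x_t),y_t)$, where $l(a,y)=(1-ya)_+$. All maps are assumed measurable.

As in [13,19], a comparator has the form $f=\sum_t\alpha_tk(\mathbf x_t,\cdot)$, with $\|f\|_1=\sum_t|\alpha_t|$. Write $L_T(f)=\sum_tl(f(\mathbf x_t),y_t)$. The worst-case regret of a learner is

$$\mathcal R=\sup\Big\{E\sum_{t=1}^Tl(h_t(\mathbf x_t),y_t)-L_T(f)\ :\ \|f\|_1\le B,\ L_T(f)\le L\Big\}.\tag{1}$$

The supremum is over streams and comparators, and the expectation is over the seed. Throughout the paper,

$$B\ge8,\qquad B^2\le L\le T,\qquad H=\ln(eT/L).\tag{2}$$

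Let $k$ be a continuous, real, positive definite, shift-invariant kernel with $k(\mathbf x,\mathbf x)=1$. Draw $\mathbf u_1,\dots,\mathbf u_D$ independently from its spectral distribution, and put

$$\mathbf z(\mathbf x)=[\sin(\mathbf u_1^\top\mathbf x),\cos(\mathbf u_1^\top\mathbf x),\dots,\sin(\mathbf u_D^\top\mathbf x),\cos(\mathbf u_D^\top\mathbf x)]^\top .$$

Then $\|\mathbf z(\mathbf x)\|^2=D$ and $E[\mathbf z(\mathbf x)^\top\mathbf z(\mathbf x')]=Dk(\mathbf x,\mathbf x')$.

Algorithm 1 makes two changes to FFTRL. It clips the weights to $[-b,b]$ with $b=2B/D$, which removes the need to assume bounded iterates. It may also round the predictor to $\{-b,0,b\}^{2D}$, in which case $4D$ bits describe it.

**Algorithm 1** Clipped FFTRL.

Input: $B$, $D$ and $\lambda\ge0$. Set $\mathbf w_1=\mathbf 0$ and $a_h=Q_h=0$ for $h=1,\dots,2D$. For $t=1,\dots,T$:

1. Set $\tilde{\mathbf w}_t=\mathbf w_t$. In the ternary version, instead set $\tilde w_{t,h}=b\,\mathrm{sgn}(w_{t,h})$ with probability $|w_{t,h}|/b$ and $\tilde w_{t,h}=0$ otherwise, independently over $h$.
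2. Predict with $h_t(\mathbf x)=\tilde{\mathbf w}_t^\top\mathbf z(\mathbf x)$.
3. Set $\mathbf g_t=-y_t\mathbf z(\mathbf x_t)$ if $y_th_t(\mathbf x_t)<1$, and $\mathbf g_t=\mathbf 0$ otherwise.
4. For each $h$, compute
$$\sigma_{t,h}=\frac{\sqrt{Q_h+g_{t,h}^2}-\sqrt{Q_h}}{b},\qquad Q_h\leftarrow Q_h+g_{t,h}^2,\qquad a_h\leftarrow a_h+g_{t,h}-\sigma_{t,h}w_{t,h},$$
$$w_{t+1,h}=-b\,\mathrm{sgn}(a_h)\min\Big\{1,\frac{(|a_h|-\lambda)_+}{1+\sqrt{Q_h}}\Big\}.$$

The algorithm does not need to know $L$ or $T$.

### 2.2 Theoretical Analysis

We compare the learner with a slightly enlarged comparator. The extra margin absorbs most of the noise, as in margin arguments for random projections [2].

**Theorem 1.** *Assume (2), and let $k$ be as in Sect. 2.1. If $D\ge72B^2H$, then both versions of Algorithm 1 satisfy, in every dimension,*

$$\mathcal R\le4(\lambda+2)B+42B\sqrt L+12BL\sqrt{H/D}.$$

*Proof.* We use the FTRL-Proximal bound [15, Theorem 2] in one dimension. Let $r_0,r_1,\dots$ be nonnegative convex functions, where $w_1$ minimizes $r_0$ and $w_t$ minimizes $r_t$ for $t\ge1$. Suppose that $r_{0:t}=\sum_{i\le t}r_i$ is $\eta_t^{-1}$-strongly convex and that $w_{t+1}$ minimizes $w\sum_{i\le t}g_i+r_{0:t}(w)$. Then, for every $v$,

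$$\sum_tg_t(w_t-v)\le r_{0:T}(v)+\frac12\sum_t\eta_tg_t^2 .$$

Each coordinate of Algorithm 1 has this form. Take $r_0(w)=\lambda|w|+w^2/(2b)$ on $[-b,b]$ and $r_0=+\infty$ elsewhere. Take $r_t(w)=\sigma_{t,h}(w-w_{t,h})^2/2$ and $\eta_t=b/\big(1+(\sum_{i\le t}g_{i,h}^2)^{1/2}\big)$. For $|v|\le b$, the bound is at most $\lambda b+2b(1+\sqrt{Q_h})+b\sqrt{Q_h}$, with $Q_h$ at its final value.

Let $M$ be the number of rounds with $\mathbf g_t\ne\mathbf 0$. Since $\sum_hQ_h=DM$, we have $\sum_h\sqrt{Q_h}\le D\sqrt{2M}$. Hence, for every $\mathbf v\in[-b,b]^{2D}$,

$$\sum_t\mathbf g_t^\top(\mathbf w_t-\mathbf v)\le4(\lambda+2)B+9B\sqrt M.\tag{3}$$

Fix $f$ as in (1) and $0<\delta\le1$. Put $\mathbf w^*=D^{-1}\sum_t\alpha_t\mathbf z(\mathbf x_t)$ and $\mathbf v=(1+\delta)\mathbf w^*$, so that $\mathbf v\in[-b,b]^{2D}$. Define

$$\xi_t=\mathbf w^{*\top}\mathbf z(\mathbf x_t)-f(\mathbf x_t),\qquad\zeta_t=(\tilde{\mathbf w}_t-\mathbf w_t)^\top\mathbf z(\mathbf x_t).$$

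The variable $\xi_t$ is a centered average of $D$ independent variables in $[-B,B]$. Given the frequencies and the past, $\zeta_t$ is a sum of independent centered variables whose squared ranges total at most $b^2D=4B^2/D$. By Hoeffding's inequality, each exceeds $a$ in absolute value with probability at most $2e^{-Da^2/(2B^2)}$. Integrating this tail gives

$$E(|\xi_t|-\delta/6)_+,\ \ E(|\zeta_t|-\delta/6)_+\ \le\ B\sqrt{2\pi/D}\;e^{-D\delta^2/(72B^2)}.\tag{4}$$

The learner pays nothing when $\mathbf g_t=\mathbf 0$. In each of the other $M$ rounds, its loss equals

$$\mathbf g_t^\top(\mathbf w_t-\mathbf v)+(1+\delta)(1-y_tf(\mathbf x_t))-\delta-(1+\delta)y_t\xi_t-y_t\zeta_t,$$

which is at most

$$\mathbf g_t^\top(\mathbf w_t-\mathbf v)+(1+\delta)l(f(\mathbf x_t),y_t)-\frac\delta2+2\Big(|\xi_t|-\frac\delta6\Big)_++\Big(|\zeta_t|-\frac\delta6\Big)_+ .$$

Sum over these rounds, and use (3), (4) and $9B\sqrt M-\delta M/2\le41B^2/\delta$. We obtain

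$$\mathcal R\le4(\lambda+2)B+\frac{41B^2}\delta+\delta L+\frac{8BT}{\sqrt D}e^{-D\delta^2/(72B^2)}.$$

Take $\delta=\max\{B/\sqrt L,\ B\sqrt{72H/D}\}\le1$. Since $Te^{-H}=L/e$ and $\sqrt{72}+8/e<12$, the theorem follows. ∎

## 3 Lower Bounds

### 3.1 Description of Learners and Data Involved

From now on, $k(\mathbf x,\mathbf x')=\exp(-\|\mathbf x-\mathbf x'\|^2/2)$. Other bandwidths follow by rescaling. The letters $C$ and $c$ denote sufficiently large and sufficiently small positive absolute constants. All our hard streams lie in the ball of radius 2.

We consider three kinds of learners. Each restriction must hold in every round.

- **$S$-bit.** Given the seed and $t$, the predictor $h_t$ belongs to a list of at most $2^S$ functions.
- **$s$-sparse.** The predictor has the form $h_t(\mathbf x)=\Psi_t(\mathbf u_{t,1}^\top\mathbf x,\dots,\mathbf u_{t,s}^\top\mathbf x)$. The vectors and the readout $\Psi_t$ may depend on the seed and the entire past.
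- **$s$-sparse over a pool of size $D\ge s$.** In addition, the $s$ vectors are selected from $D$ vectors determined by the seed and $t$.

Training time and training memory are unrestricted, and objects determined by the seed, such as random frequencies, are not counted. In particular, any learner that carries only $S$ bits between rounds is an $S$-bit learner. Any Fourier model with at most $s$ nonzero weights is $s$-sparse. Algorithm 1 is $D$-sparse, and its ternary version is also $4D$-bit.

The hard data consist of three nearby populations, labeled $+1$, $-1$ and $+1$. The first is common and lies just beyond the comparator's margin. The other two are rare and lie just inside it. To match the comparator, a learner must lower its prediction on the middle population while hardly changing it on the first and not lowering it too far on the third.

For a prediction $a$, put

$$q(a)=\min\{1,(1-a)_+/2\}.$$

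Then $l(a,+1)\ge2q(a)$ and $l(a,-1)\ge2-2q(a)$.

**Lemma 1.** *Assume (2), fix a learner, and let $0<\delta\le1/10$. Let a random variable $W$ determine a kernel expansion $f$ with $\|f\|_1\le B$ and at most two centers, at each of which $|f|\ge1$. Let $\mathbf x^{(0)},\mathbf x^{(1)},\mathbf x^{(2)}$ be functions of $W$ and an independent random vector $V$. Call $\mathbf x^{(i)}$ good if $\|\mathbf x^{(i)}\|\le2$ and, respectively,*

$$f(\mathbf x^{(0)})\ge1,\qquad f(\mathbf x^{(1)})\le1-\delta,\qquad f(\mathbf x^{(2)})\ge1-10\delta .$$

*Suppose that the following conditions hold.*

*(A) Each $\mathbf x^{(i)}$ is good with probability at least $1-\delta L/(500T)$.*

*(B) Whenever the seed and $t$ are fixed and the earlier examples are functions of $W$, the numbers $q_i=E\,q(h_t(\mathbf x^{(i)}))$ satisfy*

$$q_1\le\max\{\delta/8,\ e^{H/2}\sqrt{q_0q_2}\}.$$

*Then $\mathcal R\ge\delta L/1000$.*

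*Proof.* Call a center of $f$, labeled by the sign of $f$, a filler. The comparator has zero loss on fillers. Use the first two rounds to present all the centers as fillers.

Put $\theta=L/(60T)$. In each later round, independently draw a type $i\in\{0,1,2\}$ with probabilities $1-41\theta/40$, $\theta$ and $\theta/40$, together with a fresh copy of $V$. If $\mathbf x^{(i)}$ is good, present it with label $(-1)^i$. Otherwise present a filler. Once types 1 and 2 have occurred $\lfloor L/2\rfloor$ times in total, present only fillers.

The comparator loses nothing on type 0 and at most 2 on the other types. Hence $L_T(f)\le L$ for every realization. Call a round $t\ge3$ live if the cap has not been reached before it. The expected number of draws of types 1 and 2 is less than $L/50$. By Markov's inequality, each such round is live with probability at least $1/2$.

Condition on the seed, the earlier types and the earlier copies of $V$, and suppose that round $t$ is live. The law of $W$ is unchanged and the earlier examples are functions of $W$, so (B) applies.

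On a good point of type 0, 1 or 2, the learner's loss minus the comparator's loss is at least $2q$, $\delta-2q$ or $2q-10\delta$, respectively, where $q=q(h_t(\mathbf x^{(i)}))$. These expressions are at most 2, and the difference on a filler is nonnegative. By (A), the conditional expected difference is at least

$$\frac34\theta\delta+2\Big(\frac{q_0}2+\frac{\theta q_2}{40}-\theta q_1\Big)-\frac{\delta L}{250T}.\tag{5}$$

Since $20\theta e^H=e/3<1$, the arithmetic-geometric mean inequality gives

$$\frac{q_0}2+\frac{\theta q_2}{40}\ge\sqrt{\theta/20}\,\sqrt{q_0q_2}\ge\theta e^{H/2}\sqrt{q_0q_2}.$$

By (B), the bracket in (5) is at least $-\theta\delta/8$. Also $\delta L/(250T)\le\theta\delta/4$. Thus (5) is at least $\theta\delta/4$.

All other rounds contribute nonnegative regret, so the expected total is at least $(T-2)\theta\delta/8\ge\delta L/1000$. The stream is independent of the seed, so the supremum in (1) is at least this average. ∎

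### 3.2 A Near Log-Convexity Inequality

Condition (B) asks that the middle value be not much larger than the geometric mean of its neighbors. The next lemma provides this for small models, with no dependence on $n$.

**Lemma 2.** *Let $W$ and $X$ be jointly Gaussian vectors in $\mathbb R^n$, each standard, with $E[WX^\top]=\rho I$. Let $U_1,\dots,U_N$ be matrices of rank at most $s$, where $s\ge0$. Let $F_j$ and $G_j$ take values in $[0,1]$, and put*

$$p(\rho)=E_\rho\sum_{j=1}^NF_j(W,U_jX)\,G_j(X).$$

*If $0\le\rho-\eta\le\rho+\eta\le1/2$ and $p(\rho)>0$, then*

$$p(\rho)\le\exp\Big\{16\eta^2\Big(s+\ln\frac N{p(\rho)}\Big)\Big\}\sqrt{p(\rho-\eta)\,p(\rho+\eta)}.\tag{6}$$

*Proof.* The density $\varphi_\rho$ of $(W,X)$ satisfies

$$\ln\varphi_\rho=-n\ln(2\pi)-\frac n2\ln(1-\rho^2)-\frac{\|W\|^2+\|X\|^2-2\rho W^\top X}{2(1-\rho^2)}.$$

It is positive everywhere, so $p>0$ on $(-1,1)$. Its derivatives in $\rho$ are dominated by integrable functions, locally uniformly in $\rho$. This justifies all differentiations under expectations below.

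*Step 1: one term at correlation zero.* Let $N=1$, and let $\nu$ be the probability measure with density $F_1G_1\varphi_0/p(0)$. Differentiating twice gives

$$(\ln p)''(0)=\mathrm{Var}_\nu(W^\top X)+n-E_\nu\|W\|^2-E_\nu\|X\|^2.\tag{7}$$

Write $W=(W_1,W_2)$ and $X=(X_1,X_2)$. The first block is the row space of $U_1$, of dimension $n_1\le s$, and the second is its orthogonal complement, of dimension $n_2$. Under $\nu$, the vectors $W_2$ and $X_2$ are independent given $(W_1,X_1)$, because their conditional density factorizes.

Let $K_1$ be the relative entropy of $(W_1,X_1)$ under $\nu$ with respect to the standard Gaussian. Let $K_2$ be the corresponding expected conditional relative entropy of $(W_2,X_2)$. The chain rule and $F_1G_1\le1$ give

$$K_1+K_2\le\ln(1/p(0)).\tag{8}$$

Condition on $(W_1,X_1)$, and let $\Sigma$ and $\Gamma$ be the covariance matrices of $W_2$ and $X_2$. They are positive definite, since the conditional laws have densities. By independence, the conditional variance of $W^\top X$ is at least $\mathrm{tr}(\Sigma\Gamma)$. Applying $x\ge1+\ln x$ to the eigenvalues of $\Sigma\Gamma$ yields

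$$\mathrm{tr}(\Sigma\Gamma)\ge n_2+\ln\det\Sigma+\ln\det\Gamma .$$

A Gaussian maximizes entropy for a given covariance. Hence twice the conditional relative entropy of $W_2$ is at least $E_\nu[\|W_2\|^2\mid W_1,X_1]-n_2-\ln\det\Sigma$, and likewise for $X_2$. Averaging and using the law of total variance, we get

$$\mathrm{Var}_\nu(W^\top X)+n_2-E_\nu\|W_2\|^2-E_\nu\|X_2\|^2\ge-2K_2.\tag{9}$$

Under the standard Gaussian, $\exp\{(\|W_1\|^2+\|X_1\|^2)/4\}$ has mean $2^{n_1}$. The variational inequality for relative entropy therefore gives

$$E_\nu\|W_1\|^2+E_\nu\|X_1\|^2\le4K_1+4n_1\ln2.\tag{10}$$

Combining (7)–(10),

$$(\ln p)''(0)\ge-4\big(s+\ln(1/p(0))\big).\tag{11}$$

*Step 2: sums and other correlations.* Fix $\rho\in[0,1/2]$ and write

$$W=\sqrt\rho\,Z+\sqrt{1-\rho}\,W',\qquad X=\sqrt\rho\,Z+\sqrt{1-\rho}\,X'.$$

Here $Z$ is an independent standard Gaussian vector and $(W',X')$ has correlation $r$. Then $(W,X)$ has correlation $\rho+(1-\rho)r$.

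Let $j$ be uniform on $\{1,\dots,N\}$. Given $\omega=(j,Z)$, let $p_\omega(r)$ be the conditional expectation of the $j$th term. It has the form treated in Step 1, and

$$\bar p(r):=E_\omega p_\omega(r)=p(\rho+(1-\rho)r)/N.$$

A component with $p_\omega(0)=0$ vanishes identically and is omitted below. The Cauchy–Schwarz inequality gives $(\bar p')^2/\bar p\le E_\omega[(p_\omega')^2/p_\omega]$. At $r=0$, we use this, then (11), and then the concavity of $x\ln(1/x)$:

$$\bar p\,(\ln\bar p)''\ge E_\omega\big[p_\omega(\ln p_\omega)''\big]\ge-4E_\omega\Big[p_\omega\Big(s+\ln\frac1{p_\omega}\Big)\Big]\ge-4\bar p\Big(s+\ln\frac1{\bar p}\Big).$$

Thus the nonnegative function $\Lambda=s+\ln(N/p)$ satisfies $\Lambda''\le4\Lambda/(1-\rho)^2\le16\Lambda$ on $[0,1/2]$.

*Step 3: integration.* For $0\le r\le\eta$, put $\Phi(r)=\Lambda(\rho+r)+\Lambda(\rho-r)$. Then $\Phi''\le16\Phi$ and $\Phi'(0)=0$. The function $\Phi'\cosh4r-4\Phi\sinh4r$ starts at zero and is nonincreasing, so $\Phi/\cosh4r$ is nonincreasing. Since $\eta\le1/4$,

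$$\tfrac12\Phi(\eta)-\Lambda(\rho)\le(\cosh4\eta-1)\Lambda(\rho)\le16\eta^2\Lambda(\rho).$$

Exponentiating gives (6). ∎

### 3.3 Results and Analysis

We use a standard concentration bound. For a standard Gaussian vector $V\in\mathbb R^n$, a unit vector $\mathbf e$ and $0<\tau\le1$,

$$P\Big(\Big|\frac{\|V\|}{\sqrt n}-1\Big|>\tau\Big)\le2e^{-cn\tau^2},\qquad P\Big(\frac{|\mathbf e^\top V|}{\sqrt n}>\tau\Big)\le2e^{-cn\tau^2}.\tag{12}$$

We first allow arbitrary frequencies. The populations are concentric shells, and the proof uses rotation invariance, as do lower bounds for linear norm sketches [9].

**Theorem 2.** *Assume (2), $s\ge H$ and $n\ge Cs\ln(2s)$. For the Gaussian kernel, every $s$-sparse learner satisfies*

$$\mathcal R\ge10^{-5}L\sqrt{H/s}.$$

*Proof.* We apply Lemma 1 with constant $W$ and $f=e\,k(\mathbf 0,\cdot)$. Let $V$ be standard Gaussian, and set

$$\delta=\frac1{100}\sqrt{\frac Hs},\qquad\eta=5\delta,\qquad v_i=1+\Big(\frac12-i\Big)\eta,\qquad\mathbf x^{(i)}=\sqrt{\frac2{nv_i}}\,V.$$

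All $v_i$ lie in $[0.9,1.1]$. On this interval, $\phi(v)=e^{1-1/v}$ has derivative in $[0.8,1.2]$, and $\phi(1)=1$. Therefore

$$\phi(v_0)\ge1+2\delta,\qquad\phi(v_1)\le1-2\delta,\qquad\phi(v_2)\ge1-9\delta .$$

The function $f$ is 2-Lipschitz and equals $\phi(v_i)$ at radius $\sqrt{2/v_i}\le3/2$. If $\|V\|/\sqrt n$ is within $\delta/3$ of 1, then $|f(\mathbf x^{(i)})-\phi(v_i)|\le\delta$ and $\mathbf x^{(i)}$ is good. By (12), the failure probability is at most $2e^{-cnH/s}$. For large $C$, this is below $10^{-5}s^{-1/2}e^{-H}\le\delta L/(500T)$. So (A) holds.

In (B), the predictor is a fixed function of the projection of $\mathbf x$ onto a subspace of dimension $d\le s$. The projection of $\mathbf x^{(i)}$ has density

$$\psi_i(\mathbf a)=\Big(\frac{nv_i}{4\pi}\Big)^{d/2}e^{-nv_i\|\mathbf a\|^2/4}.$$

Since $v_0+v_2=2v_1$ and $v_0v_2=v_1^2-\eta^2$,

$$\psi_1=(1-\eta^2/v_1^2)^{-d/4}\sqrt{\psi_0\psi_2}\le e^{s\eta^2/2}\sqrt{\psi_0\psi_2}.$$

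As $s\eta^2\le H$, the Cauchy–Schwarz inequality gives $q_1\le e^{H/2}\sqrt{q_0q_2}$. Lemma 1 completes the proof. ∎

The shells give no bound on bits, because a fixed decoder can compute $\|\mathbf x\|$. They also miss the factor $B$. To obtain both, we hide a direction. For a unit vector $\mathbf e$ and $A>0$, let

$$f_{\mathbf e,A}(\mathbf x)=\frac A2\big(k(\mathbf e,\mathbf x)-k(-\mathbf e,\mathbf x)\big)=A\exp\Big(-\frac{1+\|\mathbf x\|^2}2\Big)\sinh(\mathbf e^\top\mathbf x).\tag{13}$$

This expansion has 1-norm $A$.

**Theorem 3.** *Assume (2), $m\ge B^2H$ and $n\ge Cm\ln m$. Suppose that a learner is $S$-bit with $S\le m$, or is $s$-sparse over a pool of size $D$ with $2s\ln(eD/s)\le m$. Then, for the Gaussian kernel,*

$$\mathcal R\ge10^{-5}BL\sqrt{H/m}.$$

*Proof.* Let $W$ and $V$ be independent standard Gaussian vectors. Put $\mathbf e=W/\|W\|$ and $f=f_{\mathbf e,B}$. At its centers, $|f|=(B/e)\sinh1\ge1$.

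The function $\phi(\rho)=(B/e)\sinh\rho$ has derivative in $[B/3,B/2]$ on $[0,1/2]$. Hence $\phi(\rho_*)=1$ for some $\rho_*\in[2/B,3/B]$. Set

$$\delta=\frac B{100}\sqrt{\frac Hm},\qquad\eta=\frac{12\delta}B,\qquad\rho_i=\rho_*+\Big(\frac12-i\Big)\eta,\qquad\mathbf x^{(i)}=\frac{\rho_iW+\sqrt{1-\rho_i^2}\,V}{\sqrt n}.$$

Since $\delta\le1/100$ and $B\ge8$, all $\rho_i$ lie in $[0,1/2]$. Moreover,

$$\phi(\rho_0)\ge1+2\delta,\qquad\phi(\rho_1)\le1-2\delta,\qquad\phi(\rho_2)\ge1-9\delta .$$

To check (A), put $\tau=\delta/(3B)$. By (12), except with probability $6e^{-cn\tau^2}$, both $\|\mathbf x^{(i)}\|$ and $\|W\|/\sqrt n$ are within $\tau$ of 1, and $|\mathbf e^\top V|/\sqrt n\le\tau$. In that case $|\mathbf e^\top\mathbf x^{(i)}-\rho_i|\le2\tau$.

Regard (13), with $A=B$, as a function of $(\|\mathbf x\|,\mathbf e^\top\mathbf x)$. On $[1/2,3/2]\times[-1,1]$, both partial derivatives are at most $B$ in absolute value. Thus $|f(\mathbf x^{(i)})-\phi(\rho_i)|\le3B\tau=\delta$, and $\mathbf x^{(i)}$ is good. Since $\tau^2=H/(300^2m)$, the failure probability is below $10^{-4}m^{-1/2}e^{-H}\le\delta L/(500T)$ for large $C$.

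To check (B), fix the seed and the round, let the past be a function of $W$, and write $X=\sqrt n\,\mathbf x$. We express $q(h_t(\mathbf x))$ in the form used in Lemma 2.

- For an $S$-bit learner, let $F_j$ indicate that the $j$th function $h^{(j)}$ of the list is chosen. Put $G_j(X)=q(h^{(j)}(X/\sqrt n))$ and $U_j=0$. Here $s=0$ and $N\le2^S$.
- For a sparse learner, let $U_j$ range over the $N=\binom Ds\le(eD/s)^s$ selections from the pool. Let $F_j(W,U_jX)$ equal $q(h_t(\mathbf x))$ when selection $j$ is chosen and zero otherwise. Put $G_j=1$.

In both cases, $s+\ln N\le m$ and $q_i=p(\rho_i)$. Suppose that $q_1>\delta/8$. Then $\ln(1/q_1)\le\ln(100\sqrt m)\le m$, because $m\ge64$. The exponent in (6) at $\rho=\rho_1$ is therefore at most

$$32\eta^2m=32(0.12)^2H<H/2.$$

This proves (B), and Lemma 1 applies. ∎

The remaining term of Theorem 1 is necessary for every learner. We include the usual random-label argument, because the comparator must have small coefficient 1-norm.

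**Proposition 1.** *Assume (2) and $n\ge B^2$. For the Gaussian kernel, every learner satisfies $\mathcal R\ge B\sqrt L/12$.*

*Proof.* Let $d=\lfloor B^2/9\rfloor\ge B^2/18$ and $r=\lfloor L/(2d)\rfloor\ge L/(4d)$. Present each of the first $d$ coordinate vectors $r$ times, with independent uniform labels. The learner's expected loss on these rounds is at least $dr$.

Let $Y_i$ be the sum of the labels of the $i$th vector, and let $\varepsilon_i\in\{-1,+1\}$ be its sign, with ties broken arbitrarily. Put $\mathbf e=d^{-1/2}(\varepsilon_1,\dots,\varepsilon_d,0,\dots,0)$ and $A=e/\sinh(d^{-1/2})\le B$. Then $f_{\mathbf e,A}$ equals $\varepsilon_i$ at the $i$th vector. Fill the remaining rounds with $(\mathbf e,+1)$ and $(-\mathbf e,-1)$, on which it has zero loss.

The comparator's total loss is $dr-\sum_i|Y_i|\le L$. Khintchine's inequality gives $E|Y_i|\ge\sqrt{r/2}$, so the expected regret is at least $d\sqrt{r/2}\ge B\sqrt L/12$. ∎

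**Corollary 1.** *Assume (2), and let $k$ be the Gaussian kernel.*

*(a) If $S\ge300B^2H$ and $n\ge CS\ln S$, the optimal regret of $S$-bit learners is*
$$\Theta\big(B\sqrt L+BL\sqrt{H/S}\big),$$
*with absolute constants.*

*(b) If $s\ge72B^2H$ and $n\ge Cs\ln(2s)$, the optimal regret of $s$-sparse learners is*
$$\Theta\big(\sqrt L+L\sqrt{H/s}\big),$$
*with constants depending only on $B$.*

*(c) In every dimension, regret $45B\sqrt L$ is attainable with $O(LH)$ frequencies and $O(LH)$ bits. Conversely, let $K\ge1$, $L\ge CK^2B^2$ and $n\ge CLH\ln(LH)$. Then regret at most $KB\sqrt L$ requires $S\ge cLH/K^2$ for an $S$-bit learner, and $s\ge cLH/(KB)^2$ for an $s$-sparse learner.*

*Proof.* For the upper bounds, use the ternary version of Algorithm 1 with $\lambda=0$. Take $D=\lfloor S/4\rfloor$, $D=s$ and $D=\lceil72LH\rceil$, respectively. The lower bounds in (a) and (b) follow from Proposition 1 together with Theorems 3 and 2, respectively.

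For the converse in (c), suppose that the budget is below the stated value with $c=10^{-10}$. Apply Theorem 3 with $m=\max\{S,B^2H\}$, or Theorem 2 with sparsity $\max\{s,\lceil H\rceil\}$. Because $L\ge CK^2B^2$, these enlarged budgets are still below the stated values. Either theorem then gives $\mathcal R>KB\sqrt L$. ∎

These results have two consequences for FFTRL. First, they limit the worst-case value of pruning. Suppose that $s\ge72B^2H$ and that the dimension conditions of Theorems 2 and 3 hold. Compared with simply drawing $s$ frequencies, selecting $s$ out of $D$ improves the worst-case regret by a factor of at most

$$O\Big(\min\big\{B,\sqrt{\ln(eD/s)}\big\}\Big).$$

Even this gain disappears once the support has to be stored. By Theorems 1 and 3 and Proposition 1, a ternary model with $O(s\ln(eD/s))$ bits matches every such sparse model up to an absolute constant.

Second, the required size depends on $T$ as well as on $L$. Although the comparator pays nothing on most rounds, the learner's noise must rarely cross the margin there, and this costs the factor $H$. For integer $L\le T/2$, the critical size $LH$ has the order of $\ln\binom TL$, the length of a code for $L$ rounds out of $T$.

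## 4 Conclusion

In this paper, we determined up to absolute constants the trade-off between predictor size in bits and expected hinge regret, for the Gaussian kernel in high dimension and in the parameter range of Corollary 1. For fixed comparator norm, we did the same for the number of active frequencies. Clipped FFTRL attains both trade-offs. In this range, learned frequencies, nonlinear readouts and sparsifying penalties cannot improve the order of its worst-case regret for fixed $B$.

The upper bound concerns streams fixed in advance. The lower bounds need the budget to hold in every round, and they need a dimension slightly larger than the budget. Some condition on the dimension is unavoidable for general readouts, since $n$ linear measurements determine the input. When $B$ grows, our bounds on the regret for a given number of frequencies selected from a pool differ by a factor $\min\{B,\sqrt{\ln(eD/s)}\}$. We leave this gap open.
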